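# Sharp Bounds for Proportionally Submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well proportionally submodular functions can be optimized. The class, due to Borodin, Le, and Ye, contains both the monotone submodular functions and the metric diversity measures. Its approximability was unknown even under a cardinality constraint. The analysis rests on the approximate supermodularity of Chamon and Ribeiro, which lets the violation of diminishing returns depend on the sizes of the sets. One such size profile implies proportional submodularity and follows from it on average. This leads to the exact threshold $\rho=0.19714\ldots$ for monotone maximization. Exceeding $\rho$ takes exponentially many queries under a cardinality constraint, while $\rho-\epsilon$ is attainable under a matroid together with any fixed number of knapsack constraints. For $p$ matroids, the best ratio is of order $p^{-3}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Minimization, unlike its submodular counterpart, requires exponentially many queries.

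## 1 Introduction

Many selection problems ask for a set that is both useful and diverse. Usefulness is commonly modeled by a monotone submodular function, for which the ratio $1-e^{-1}$ is attainable and optimal [5, 6, 7]. Diversity is commonly modeled by the sum of pairwise distances, whose returns increase as the set grows [4]. Borodin, Le, and Ye [2] introduced a class that contains both objectives and is closed under addition. They called these functions *weakly submodular* and later *proportionally submodular*.

The limits of optimization over this class have remained open. Under a cardinality constraint, the best guarantee is $0.197$ [3], and the only known obstacles come from the two motivating subclasses: $1-e^{-1}$ unconditionally and $1/2$ under the planted clique hypothesis [2, 4]. Under a matroid constraint, the best guarantee is about $1/10.22$ [2]. We know of no results for the whole class on knapsack constraints, several matroids, or minimization.

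This paper addresses these problems with an idea that Chamon and Ribeiro [1] developed for experimental design. They compare the gains of an element at nested sets of sizes $a$ and $b$ through a factor $\alpha(a,b)$, rather than a single constant. They mention [2] only as an unrelated use of a similar name, but the two notions turn out to be closely tied. Writing

$$
\rho=1-\sqrt7\,\exp\left(-1-\frac{1}{\sqrt3}\arctan\frac{\sqrt3}{5}\right)=0.19714\ldots,
$$

the main results are:

1. Under a cardinality constraint, any ratio $\rho+\epsilon$ requires exponentially many value queries. Greedy search is therefore asymptotically optimal (Theorem 3).
2. The ratio $\rho-\epsilon$ is attainable in polynomial time under a matroid together with any fixed number of knapsack constraints (Theorem 4).
3. Under $p$ matroid constraints, the best polynomial-time ratio is $\Theta(p^{-3})$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5).
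4. Minimizing a non-monotone function of the class over nonempty sets, within any factor, requires exponentially many queries (Theorem 6).

The first result shows that the class is strictly harder than the two subclasses it was designed to unite. The second relies on a structural fact: the amount by which a set misses a target value, divided by the size of the set, is exactly supermodular (Theorem 2).

**Notation.** The ground set $\mathcal E$ has $n$ elements. We write $S+u$ for $S\cup\{u\}$, $f(B\mid A)=f(A\cup B)-f(A)$, and $x_+=\max(x,0)$. Monotone means nondecreasing. For a vector $x$ with entries in $[0,1]$, the random set $R(x)$ contains each $u$ independently with probability $x_u$.

## 2 Proportionally submodular optimization

**Definition 1** ([2]). A function $f:2^{\mathcal E}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ is *proportionally submodular* (PS) if, for all $S,T\subseteq\mathcal E$,

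$$
|T|f(S)+|S|f(T)\ \ge\ |S\cap T|\,f(S\cup T)+|S\cup T|\,f(S\cap T). \tag{1}
$$

Let $A=S\setminus T$, $B=T\setminus S$, and $C=S\cap T$ have sizes $a$, $b$, and $c$. Constants satisfy (1) with equality, so subtracting $f(C)$ gives the equivalent form

$$
(c+b)f(A\mid C)+(c+a)f(B\mid C)\ \ge\ c\,f(A\cup B\mid C). \tag{2}
$$

Monotone submodular functions, sums of pairwise distances in a metric, and $|S|^3$ are all PS [2].

For monotone $f$, we study three problems:

$$
\text{maximize } f(S)\quad\text{subject to } |S|\le k, \tag{P-C}
$$

$$
\text{maximize } f(S)\quad\text{subject to } S\in\mathcal I,\quad \omega_j(S)\le1\ \text{ for } j=1,\dots,m, \tag{P-K}
$$

$$
\text{maximize } f(S)\quad\text{subject to } S\in\mathcal I_1\cap\dots\cap\mathcal I_p. \tag{P-I}
$$

Here $\mathcal I$ and the $\mathcal I_i$ are the independent sets of matroids, and $\omega_j(S)=\sum_{u\in S}\omega_j(u)$ with nonnegative weights. The optimal value is denoted by $\mathrm{OPT}$. Functions are accessed by value queries and matroids by independence queries.

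For $f$ that need not be monotone, we also study

$$
\text{minimize } f(S)\quad\text{subject to } S\ne\emptyset. \tag{P-M}
$$

The empty set is excluded because it is always a minimizer.

**Remark 1.** Guarantees based on a constant submodularity ratio [13, 15] say nothing about these problems. A sum of distances vanishes on singletons, so its ratio is zero. The violation of diminishing returns is unbounded on very small sets and mild on large ones, which is why a size-dependent measure is needed.

## 3 Approximate supermodularity

Since we maximize, we state the definition of [1] with the sign reversed: $f$ is $\alpha$-submodular when $-f$ is $\alpha$-supermodular.

**Definition 2** ([1]). A set function $f$ is *$\alpha$-submodular* if $f(u\mid A)\ge\alpha(|A|,|B|)\,f(u\mid B)$ whenever $A\subseteq B$ and $u\notin B$.

For monotone $f$ with $f(\emptyset)=0$, the argument of [1, Theorem 1] shows that the set $S_\ell$ built by $\ell$ greedy steps satisfies

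$$
f(S_\ell)\ \ge\ \left[1-\prod_{h=0}^{\ell-1}\left(1-\frac1{\sum_{s=0}^{k-1}\alpha(h,h+s)^{-1}}\right)\right]\max_{|S|\le k}f(S). \tag{3}
$$

The profile relevant here, and two functions derived from it, are

$$
\alpha_\star(a,b)=\frac{a(a+1)}{b(b+1)},\qquad
\gamma(t)=\frac{3t^2}{3t^2+3t+1},\qquad
y(t)=1-\exp\left(-\int_0^t\gamma\right).
$$

We set $\alpha_\star(0,b)=0$, so the factor with $h=0$ in (3) equals one. Since $\gamma'(t)=(9t^2+6t)/(3t^2+3t+1)^2\in[0,1]$, the function $\gamma$ is increasing and 1-Lipschitz. Integration gives

$$
\int_0^t\gamma=t-\frac12\ln(3t^2+3t+1)+\frac{\arctan\big(\sqrt3(2t+1)\big)-\pi/3}{\sqrt3}, \tag{4}
$$

and in particular $y(1)=\rho$.

**Theorem 1.** *Let $f$ be monotone with $f(\emptyset)=0$.*

*(i) If $f$ is $\alpha_\star$-submodular, then $f$ is PS.*

*(ii) If $f$ is PS, $|S|=h\ge1$, and $|O|\le k$, then*

$$
f(O\mid S)\ \le\ \left[\frac1k\sum_{s=0}^{k-1}\alpha_\star(h,h+s)^{-1}\right]\sum_{o\in O}f(o\mid S)\ \le\ \frac{1}{\gamma(h/k)}\sum_{o\in O}f(o\mid S). \tag{5}
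$$

*Proof.* See Appendix A.

Part (ii) is the bound of Santiago and Yoshida [3, Example 1.3], rewritten in terms of $\alpha_\star$. It is all that the proof of (3) needs. Hence greedy search with $\ell=\lfloor\tau k\rfloor$ steps attains the ratio $y(\tau)-o(1)$ on monotone PS functions as $k\to\infty$.

Part (i) is what makes a matching lower bound possible. Inequality (1) couples sets that may be far apart, so it is hard to check on a candidate instance. Part (i) replaces it with a monotonicity condition on the gains of single elements.

Constraints other than cardinality call for a second property.

**Theorem 2.** *Let $f$ be monotone and PS, and let $M>0$. Then $f_M=\min(f,M)$ is monotone and PS. Moreover, the shortfall per element*

$$
D_M(S)=\frac{M-f_M(S)}{|S|},\qquad S\neq\emptyset,
$$

*satisfies $D_M(S)+D_M(T)\le D_M(S\cup T)+D_M(S\cap T)$ whenever $S\cap T\ne\emptyset$.*

*Proof.* See Appendix A.

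On sets of a fixed size, $f_M$ is an affine function of $D_M$. Rounding procedures that were designed for submodular functions and return sets of a fixed size can therefore be applied to PS functions.

## 4 Optimal guarantees

We first show that no efficient algorithm improves on the greedy bound, even when it may exceed the cardinality constraint.

**Theorem 3.** *For all $\tau,\epsilon>0$ there is an integer $C$ such that the following holds for large $k$ and $n=Ck$. If a randomized algorithm makes at most $2^{k/2}$ value queries and returns at most $\tau k$ elements, then on some monotone PS function its expected value is at most*

$$
\big(y(\tau)+\epsilon\big)\max_{|S|\le k}f(S).
$$

*In particular, the ratio $\rho+\epsilon$ for (P-C) requires $2^{\Omega(n)}$ queries.*

*Proof.* See Appendix A.

The hard instances are $\alpha_\star$-submodular. Thus, for this profile, the product in (3) is asymptotically the best guarantee of any algorithm with polynomially many queries. The next result shows that much richer constraints leave the threshold unchanged.

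**Theorem 4.** *For fixed $m$ and $\epsilon>0$, a randomized polynomial-time algorithm returns a feasible set for (P-K) of expected value at least $(\rho-\epsilon)\,\mathrm{OPT}$, for every monotone PS function.*

*Proof.* See Appendix A.

A cardinality constraint is both a matroid and a knapsack, so Theorem 4 is optimal for either kind of constraint alone. For a matroid, it improves the factor $10.22$ of [2] to $5.073$. The exponent of the running time depends on $m$ and $\epsilon$.

Additional matroids do lower the threshold.

**Theorem 5.** *For fixed $p$, a deterministic polynomial-time algorithm attains the ratio $1/(250p^3)$ for (P-I) on monotone PS functions. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for all large $p$ no polynomial-time algorithm attains the ratio $(13/p)^3$.*

*Proof.* See Appendix A.

One factor of $p$ is the usual price of exchanges in $p$ matroids. The other two arise because a maximal feasible set can be $p$ times smaller than the optimum, and $\alpha_\star(a,pa)\approx p^{-2}$.

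Finally, the tractability of submodular minimization does not extend to this class.

**Theorem 6.** *Deciding with probability at least $2/3$ whether a PS function vanishes on some nonempty set requires $2^{\Omega(n)}$ value queries. The same is therefore true of solving (P-M) within any finite factor.*

*Proof.* See Appendix A.

The construction uses an additive violation of submodularity, in the spirit of the $\epsilon$-supermodularity of [1]. It confines the violation to a region where (1) has enough slack to absorb it.

## 5 Numerical examples

The table evaluates (4). It lists the optimal fraction of the best value of $k$ elements that can be guaranteed using $\tau k$ elements.

| $\tau$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Monotone submodular, $1-e^{-\tau}$ | 0.632 | 0.865 | 0.950 | 0.982 |
| Monotone PS, $y(\tau)$ | 0.197 | 0.534 | 0.765 | 0.890 |

Recovering the classical ratio $1-e^{-1}$ takes about $2.36k$ elements.

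A second example shows why Theorem 4 does not follow from the theory of one-sided smooth functions [11, 12]. A function $F$ is one-sided $\sigma$-smooth if

$$
\tfrac12u^T\nabla^2F(x)u\le\sigma\,\frac{\|u\|_1}{\|x\|_1}\,u^T\nabla F(x)
$$

for all $x\ne0$ and $u$ in the unit cube. On $\{1,2,3\}$, let $f(S)=1$ if $3\in S$ or $\{1,2\}\subseteq S$, and let $f(S)=0$ otherwise. The only nontrivial cases of (1) are pairs of distinct two-element sets, where it reads $4\ge1+3f(S\cap T)$. So $f$ is monotone and PS.

Its multilinear extension is $F(x)=x_3+(1-x_3)x_1x_2$. At $x=(0,0,\frac12)$ and $u=(1,1,0)$, the smoothness inequality reads $\frac12\le0$, whatever the value of $\sigma$. PS functions are 1-meta-submodular [10], so this also refutes, as stated, the conjecture in [10, Section 1.3] that meta-submodular functions have one-sided smooth multilinear extensions.

## 6 Related work

**Proportional submodularity.** Borodin, Le, and Ye [2] obtained factors of about $5.95$ for greedy search under a cardinality constraint and $10.22$ for local search under a matroid. Santiago and Yoshida [3] introduced a local submodularity ratio and used it to reach $0.197$ under a cardinality constraint. That side of the threshold is theirs. Ghadiri, Santiago, and Shepherd studied the larger family of meta-submodular functions [10] and a continuous analogue [11]. Pedramfar and Aggarwal [12] give further guarantees for the continuous problem.

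**Algorithms and lower bounds.** Hiding an optimal set from value queries goes back to Nemhauser and Wolsey [6]. The product form of the instance in Theorem 3 is modeled on theirs and on that of Harshaw et al. [14] for a constant submodularity ratio. Theorem 6 hides a balanced partition, as in [18]. Theorem 4 follows the scheme of enumeration [16], continuous greedy [7], and dependent rounding [8] used for submodular functions. The local search in Theorem 5 is that of [17]. The new ingredients are Theorem 1(i), Theorem 2, the two hard families, and the deletion and rounding estimates derived from Theorem 2.

## 7 Conclusions

Proportional submodularity is governed by the size profile $a(a+1)/(b(b+1))$. This observation gives the exact threshold $\rho$ for monotone maximization under cardinality, matroid, and knapsack constraints, and the order $p^{-3}$ under $p$ matroids. Minimization admits no efficient approximation. Several questions remain. What is the leading constant for $p$ matroids? Can Theorem 4 run in time polynomial in $1/\epsilon$ for a single knapsack? What is the threshold for non-monotone maximization?

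## A Proofs

### Proof of Theorem 1

**(i)** We verify (2). For $c=0$ it follows from monotonicity. Fix $C$ with $c\ge1$, and let $\Delta(A,B)$ be the left side of (2) minus the right side. It vanishes when $A$ or $B$ is empty. By telescoping in both arguments, it suffices to show that its mixed differences are nonnegative.

Let $W=C\cup A\cup B$ have size $w=c+a+b$, and take distinct $u,v\notin W$. Then

$$
\Delta(A+u,B+v)-\Delta(A+u,B)-\Delta(A,B+v)+\Delta(A,B)=f(u\mid C\cup A)+f(v\mid C\cup B)-cI,
$$

where

$$
I=f(u\mid W+v)-f(u\mid W)=f(v\mid W+u)-f(v\mid W).
$$

Put $\mu=\min\{f(u\mid W),f(v\mid W)\}\ge0$. Since $\alpha_\star(w,w+1)^{-1}=1+2/w$, the two expressions for $I$ give $I\le2\mu/w$. Also $f(u\mid C\cup A)\ge\alpha_\star(c+a,w)\mu$, and similarly for $v$. The mixed difference is therefore at least

$$
\mu\,\frac{(c+a)(c+a+1)+(c+b)(c+b+1)-2c(w+1)}{w(w+1)}=\mu\,\frac{a^2+a+b^2+b}{w(w+1)}\ge0.
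$$

**(ii)** Taking $A=\{u\}$ and $B=\{v\}$ in (2) gives

$$
c\,f(v\mid C+u)\le f(u\mid C)+(c+1)f(v\mid C).
$$

We may assume $j=|O\setminus S|\ge1$. Add the elements of $O\setminus S$ to $S$ in uniformly random order, and let $m_s$ be the expected gain of the $(s+1)$-th element. Given the first $s$ elements, the next two are exchangeable. Hence $m_{s+1}\le\frac{h+s+2}{h+s}\,m_s$, and so $m_s\le m_0/\alpha_\star(h,h+s)$.

Now $f(O\mid S)=\sum_{s<j}m_s$ and $m_0=\frac1j\sum_{o\in O}f(o\mid S)$. The numbers $\alpha_\star(h,h+s)^{-1}$ increase with $s$, so their average over $s<j$ is at most their average over $s<k$. The latter equals

$$
\frac{3h^2+3hk+k^2-1}{3h(h+1)}\le\frac1{\gamma(h/k)}.\qquad\blacksquare
$$

### Proof of Theorem 2

For $c=0$, inequality (2) for $f_M$ follows from monotonicity. For $c\ge1$, note that $f_M(X\mid C)=\min\{f(X\mid C),L\}$ with $L=(M-f(C))_+$. For $x,x'\ge0$ and $\lambda,\lambda'\ge1$,

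$$
\min(\lambda x+\lambda'x',L)\le\lambda\min(x,L)+\lambda'\min(x',L).
$$

Taking $\lambda=1+b/c$ and $\lambda'=1+a/c$ transfers (2) from $f$ to $f_M$.

Constants satisfy (1) with equality, so $M-f_M$ satisfies its reverse. For intersecting $S$ and $T$, this reads

$$
|S||T|\,\big[D_M(S)+D_M(T)\big]\le|S\cap T||S\cup T|\,\big[D_M(S\cup T)+D_M(S\cap T)\big].
$$

The claim follows because $|S\cap T||S\cup T|=|S||T|-ab$ and $D_M\ge0$. ∎

### Proof of Theorem 3

The instance is sampled from a function of two real variables, which count ordinary and hidden elements. Its derivatives are the squared set size times nonincreasing factors, so that Theorem 1(i) applies.

For $d>0$ and $0\le x\le1$, put $t=d+x$ and

$$
w(d)=\frac{1-y(d)}{(d+1)^3-d^3},\qquad F(d,x)=1-w(d)\big[(d+1)^3-t^3\big].
$$

Then $F(d,0)=y(d)$ and $F(d,1)=1$.

**Lemma 1.** *We have $\partial_xF=3t^2w(d)$ and $\partial_dF=3t^2v(d,x)$, where $0\le v(d,x)\le v(d,0)=w(d)$ and $v$ is nonincreasing in each argument.*

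We prove the lemma after deducing the theorem.

*The instance.* Fix a small $\eta>0$. Since $y(t)\to1$, there is $T\ge1$ with $y(T)\ge1-\eta$. Let $r=\lceil\eta k\rceil$, $\bar k=k-r$, and $n=\lceil4^{1/\eta}T\rceil k$. For real $i\ge0$ and $0\le j\le k$, define

$$
d=\frac{1+i+\min(j,r)}{\bar k},\qquad x=\frac{(j-r)_+}{\bar k},\qquad G(i,j)=\min\{F(d,x),\,y(T)\}.
$$

Here $t=(1+i+j)/\bar k$. For a set $O$ of size $k$, let

$$
f_O(S)=G\big(|S\setminus O|,\,|S\cap O|\big)-y(1/\bar k),
$$

so that $f_O(\emptyset)=0$.

*Membership in the class.* By Lemma 1, the right derivatives of $G$ are

$$
\partial_iG=\frac{3t^2}{\bar k}\,v(d,x)\,\mathbf 1[F<y(T)],\qquad
\partial_jG=\frac{3t^2}{\bar k}\,w(d)\,\mathbf 1[F<y(T)].
$$

The second formula also holds for $j<r$, because there $x=0$ and $v=w$. In both formulas, the factor multiplying $3t^2/\bar k$ is nonnegative and nonincreasing in $(i,j)$.

Each gain of $f_O$ is the integral of one of these derivatives over a unit interval. Hence $f_O$ is monotone. Moreover, for $A\subseteq B$ of sizes $1\le a\le b$ and $u\notin B$,

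$$
f_O(u\mid B)\le\max_{0\le s\le1}\left(\frac{1+b+s}{1+a+s}\right)^2f_O(u\mid A)\le\frac{b(b+1)}{a(a+1)}\,f_O(u\mid A).
$$

By Theorem 1(i), $f_O$ is PS. Its maximum is $f_O(O)=y(T)-y(1/\bar k)$.

*Hiding $O$.* Define

$$
f_0(S)=\min\left\{y\left(\frac{1+|S|}{\bar k}\right),\,y(T)\right\}-y(1/\bar k).
$$

If $|S\cap O|\le r$, then $f_O(S)=f_0(S)$. The same holds if $|S|\ge T\bar k$. Indeed, $\partial_xF\ge\partial_dF$ gives $F(d,x)\ge F(t,0)=y(t)\ge y(T)$, so both functions are at their cap.

For a fixed $S$ with $|S|<T\bar k$ and a uniformly random $O$,

$$
\Pr\big[|S\cap O|>r\big]\le\binom kr\left(\frac{Tk}{n}\right)^r\le2^k4^{-k}=2^{-k}.
$$

Fix the random bits of the algorithm and run it on $f_0$, which is itself a monotone PS function by the argument above with $j=0$. With probability $1-o(1)$ over $O$, the functions $f_O$ and $f_0$ agree on all its queries and on its output. In that event the run on $f_O$ is identical, and the output has value at most $y((1+\tau k)/\bar k)$.

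Averaging over the random bits, there is a set $O$ for which the expected ratio is at most

$$
\frac{y(\tau/(1-\eta))}{1-\eta}+o(1).
$$

This is below $y(\tau)+\epsilon$ for small $\eta$ and large $k$. ∎

*Proof of Lemma 1.* The formula for $\partial_xF$ is immediate. Let

$$
q(d,x)=\frac{t^3-d^3}{3t^2},\qquad Q(d)=q(d,1).
$$

From $y'=\gamma\cdot(1-y)$ we get

$$
\frac{w'}{w}=-\frac{3(d+1)^2}{(d+1)^3-d^3}=-\frac1Q.
$$

Differentiating $F$ then gives $\partial_dF=3t^2v$ with $v=w\,(1-q/Q)$.

Put $z=d/t\in(0,1]$. Then

$$
\partial_xq=\frac{1+2z^3}{3}>0,\qquad1+\partial_dq=\frac{4-3z^2+2z^3}{3}>0.
$$

So $v$ decreases from $w$ to $0$ as $x$ goes from $0$ to $1$. Next,

$$
\partial_dv=-\frac wQ\left[(1+\partial_dq)-\frac qQ\,(1+Q')\right].
$$

This is nonpositive provided that, for fixed $d$, the quantity

$$
\frac{q}{1+\partial_dq}=\frac{d\,(1-z^3)}{4z-3z^3+2z^4}
$$

is largest at $x=1$. The numerator decreases in $z$. The denominator increases in $z$, since its derivative is $4-z^2(9-8z)\ge4-\frac{27}{16}>0$. As $z$ decreases with $x$, the quotient increases with $x$. ∎

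### Proof of Theorem 4

The algorithm guesses a small part of an optimal set, runs continuous greedy on a truncation of $f$, and rounds to a set of fixed size. Theorem 2 controls the first and last steps.

We use the following rounding result [7, 8]. Given a point $x$ in the base polytope of a matroid, one can sample in polynomial time a base $X$ such that

- $\Pr[u\in X]=x_u$ and $\Pr[u,v\in X]\le x_ux_v$ for all $u\ne v$;
- $\mathbb E\,\varphi(X)\ge\mathbb E\,\varphi(R(x))$ for every submodular $\varphi$.

Assume $m\ge1$ and $\mathrm{OPT}>0$. Set

$$
\eta=\min(\epsilon/14,\,1/100),\qquad\delta=\eta^3/m,\qquad b=\lceil m/\delta\rceil,\qquad J=\lceil2/\eta\rceil.
$$

Let $O$ be optimal and $k=|O|$. By searching all sets of bounded size, we may assume that $k$ exceeds any required constant depending on $m$ and $\eta$.

*Step 1: guessing.* Call $B\subseteq O$ *critical* if $|B|\le b$ and $f(O\setminus B)<(1-\eta)\mathrm{OPT}$. Suppose that $B_1,\dots,B_J$ are disjoint critical sets, and let $D=D_{\mathrm{OPT}}$. Since $D(O)=0$ and $k\ge2Jb$, repeated use of Theorem 2 gives

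$$
\frac{2\,\mathrm{OPT}}k\ \ge\ D\Big(O\setminus\bigcup_iB_i\Big)\ \ge\ \sum_iD(O\setminus B_i)\ >\ \frac{J\eta\,\mathrm{OPT}}k,
$$

a contradiction. So a maximal family of disjoint critical sets has fewer than $J$ members. Let $Z$ be its union together with one arbitrary element of $O$. Then $1\le|Z|\le Jb$, and no subset of $O\setminus Z$ is critical.

Put $r_j=1-\omega_j(Z)$. Let $\mathcal E'$ consist of the elements $u\notin Z$ with $\omega_j(u)\le\delta r_j$ for all $j$. Let $O'=O\cap\mathcal E'$ and $k'=|O'|$. At most $b$ elements of $O\setminus Z$ lie outside $\mathcal E'$, so

$$
f(Z\cup O')\ge(1-\eta)\mathrm{OPT},\qquad k'\ge k-(J+1)b.
$$

Let $V$ be the best value of a feasible set with at most two elements. Applying (5) with $S$ a singleton of $O$ gives

$$
V\le\mathrm{OPT}\le V+k\,(1+k+k^2/3)\,V\le4n^3V. \tag{6}
$$

A geometric grid of $O(\eta^{-1}\log n)$ values therefore contains a number $M$ with $(1-2\eta)\mathrm{OPT}\le M\le(1-\eta)\mathrm{OPT}$.

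The algorithm tries all choices of $Z$, $k'$, and $M$, and keeps the best feasible set it finds. We analyze the correct choice, for which $f_M(Z\cup O')=M$.

*Step 2: continuous greedy.* Let $h=\lfloor(1-\eta)k'\rfloor$. Contract $Z$ in the matroid, restrict to $\mathcal E'$, and truncate to rank $h$. Let $P$ be the set of points $x$ in the resulting base polytope with $\sum_u\omega_j(u)x_u\le(1-\eta)r_j$ for all $j$. Linear functions can be optimized over $P$ in polynomial time, and $P$ contains $x^\star=(h/k')\mathbf 1_{O'}$.

Put $g(X)=f_M(Z\cup X)$ and $G(x)=\mathbb E\,g(R(x))$. Let $L=\lceil n^2/\eta\rceil$ and $x^0=0$. For $0\le i<L$, set $x^{i+1}=x^i+v^i/L$, where $v^i\in P$ maximizes the inner product with an estimate of $\nabla G(x^i)$. Then $x^L\in P$.

Since $0\le g\le M$, polynomially many samples make every coordinate of every estimate accurate to $\eta M/n$, with probability at least $1-\eta$. Assume that this happens.

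Fix $i$, and write $t=i/L$ and $R=R(x^i)$. By monotonicity, $\partial_uG(x^i)\ge\mathbb E\,g(u\mid R)$. Applying (5) to $f_M$ and the nonempty set $Z\cup R$ gives

$$
\sum_{o\in O'}\partial_oG(x^i)\ \ge\ \mathbb E\Big[\gamma(|R|/k')\,\big(M-g(R)\big)\Big].
$$

The size $|R|$ has mean $th$ and variance at most $k'$, so

$$
\mathbb E\,\big|\,|R|/k'-t\,\big|\le\eta+2/\sqrt{k'}\le2\eta.
$$

Since $\gamma$ is 1-Lipschitz and $h/k'\ge1-2\eta$, it follows that

$$
\langle\nabla G(x^i),x^\star\rangle\ge\gamma(t)\big(M-G(x^i)\big)-4\eta M.
$$

Replacing $x^\star$ by $v^i$ loses at most $2\eta M$ to estimation error. The second derivatives of $G$ are at most $M$ in absolute value, so the Taylor remainder of one step is at most $\eta M/L$. Hence

$$
M-G(x^{i+1})\le\left(1-\frac{\gamma(i/L)}L\right)\big(M-G(x^i)\big)+\frac{7\eta M}L.
$$

Because $\frac1L\sum_{i<L}\gamma(i/L)\ge\int_0^1\gamma-\eta$, iterating gives $G(x^L)\ge(\rho-8\eta)M$.

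*Step 3: rounding.* Round $x^L$ to a base $X$, so that $|X|=h$ and $Z\cup X\in\mathcal I$. Since $Z\ne\emptyset$, Theorem 2 shows that $X\mapsto-D_M(Z\cup X)$ is submodular on $\mathcal E'$. With $R=R(x^L)$, the rounding guarantee yields

$$
\mathbb E\,[M-g(X)]\le\mathbb E\left[\frac{|Z|+h}{|Z|+|R|}\,\big(M-g(R)\big)\right].
$$

If $|R|\ge(1-\eta)h$, the fraction is at most $1+2\eta$. The opposite event has probability at most $e^{-\eta^2h/2}$ by the Chernoff bound, and the fraction never exceeds $1+h$. For large $h$, therefore,

$$
\mathbb E\,g(X)\ge G(x^L)-3\eta M\ge(\rho-11\eta)M.
$$

It remains to check the knapsacks. If $r_j=0$, then $\omega_j(X)=0$. Otherwise $\omega_j(X)$ has mean at most $(1-\eta)r_j$ and, by negative correlation, variance at most $\delta r_j^2$. Chebyshev's inequality gives $\Pr[\omega_j(X)>r_j]\le\eta/m$.

Discarding $Z\cup X$ when it is infeasible thus costs at most $\eta M$, since $g\le M$. Failed estimates cost at most another $\eta M$. The expected value of the output is at least $(\rho-13\eta)M\ge(\rho-14\eta)\mathrm{OPT}$. ∎

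### Proof of Theorem 5

*Hardness.* Lee, Svensson, and Thiery [9] proved that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\epsilon>0$ and all large $p$, the $p$-dimensional matching problem cannot be approximated within a factor $p/(12+\epsilon)$. Its feasible sets are the common independent sets of $p$ partition matroids. For the PS function $|S|^3$, the ratio $(13/p)^3$ would give a factor $p/13$.

*Algorithm.* Start from the best feasible set with at most $4p^2$ elements, and repeat the following two steps until no move exists.

1. Extend the current set to a maximal feasible set $S$.
2. Move to any feasible set $(S\setminus B)+u$, with $|B|\le p$, whose value exceeds $(1+1/n)f(S)$.

The bound (6) holds here as well, so there are $O(n\log n)$ moves. The analysis needs a bound on the total cost of many overlapping deletions.

**Lemma 2.** *Let $f$ be monotone and PS, and let $|S|\ge4p$. Suppose that $B_1,\dots,B_N\subseteq S$ have size at most $p$ and that each element lies in at most $p$ of them. Then*

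$$
\sum_j\big[f(S)-f(S\setminus B_j)\big]\le52p\,f(S).
$$

Assume the lemma for now. Let $S$ be the output, let $O$ be optimal, and put $k=|O|$. If $k\le4p^2$, the starting set is optimal, so suppose $k>4p^2$.

For two bases $S',O'$ of a matroid, there is a bijection $\pi:O'\setminus S'\to S'\setminus O'$ such that every $S'-\pi(o)+o$ is a base [19]. Apply this in each matroid to bases extending $S$ and $O$. We obtain sets $B_o\subseteq S\setminus O$, for $o\in O\setminus S$, such that $(S\setminus B_o)+o$ is feasible, $|B_o|\le p$, and each element lies in at most $p$ of them.

By maximality of $S$, no $B_o$ is empty. Hence $|O\setminus S|\le p\,|S\setminus O|$, and so $|S|\ge k/p>4p$.

Fix $o$ and put $C=S\setminus B_o$, so that $c\ge3p$. Local optimality gives $f(o\mid C)\le f(B_o\mid C)+f(S)/n$. Using (2) with $A=\{o\}$ and $B=B_o$,

$$
f(o\mid S)\le\left(1+\frac pc\right)f(o\mid C)+\frac1c\,f(B_o\mid C)\le2f(B_o\mid C)+\frac{2f(S)}n.
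$$

Summing over $o$ and applying Lemma 2 gives $\sum_of(o\mid S)\le106p\,f(S)$. Finally, $1/\gamma(|S|/k)\le1/\gamma(1/p)\le\frac73p^2$, so (5) yields

$$
\mathrm{OPT}\le f(S)+\tfrac73p^2\cdot106p\,f(S)\le250p^3f(S).\qquad\blacksquare
$$

*Proof of Lemma 2.* Let $s=|S|$ and $M=f(S)$, which we may assume positive. For proper subsets $B$ of $S$, put $\Gamma(B)=D_M(S\setminus B)$. Then $\Gamma\ge0$ and $\Gamma(\emptyset)=0$. By Theorem 2, $\Gamma$ is supermodular on pairs whose union is not $S$.

Mark each index $j$ independently with probability $1/(8p)$. Starting from $U_0=\emptyset$, set $U_j=U_{j-1}\cup B_j$ if $j$ is marked and $|U_{j-1}|\le s/2$. Otherwise set $U_j=U_{j-1}$. Then $|U_N|\le3s/4$, so $\Gamma(U_N)\le4M/s$.

Each element lies in $U_{j-1}$ with probability at most $1/8$. This has two consequences.

First, Markov's inequality gives $|U_{j-1}|\le s/2$ with probability at least $3/4$.

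Second, $\mathbb E\,\Gamma(U_{j-1}\cap B_j)\le\Gamma(B_j)/8$. To see this, order $B_j$ and let $\theta_e$ be the increment of $\Gamma$ when $e$ is added to its predecessors. These increments sum to $\Gamma(B_j)$. By supermodularity they are nonnegative, and $\Gamma(X)\le\sum_{e\in X}\theta_e$ for every $X\subseteq B_j$.

When $B_j$ is added, $\Gamma$ grows by at least $\Gamma(B_j)-\Gamma(U_{j-1}\cap B_j)$. The mark of $j$ is independent of $U_{j-1}$, so

$$
\frac{4M}s\ \ge\ \mathbb E\,\Gamma(U_N)\ \ge\ \frac1{8p}\left(\frac34-\frac18\right)\sum_j\Gamma(B_j).
$$

The lemma follows because $f(S)-f(S\setminus B_j)\le s\,\Gamma(B_j)$. ∎

### Proof of Theorem 6

The instance has the form $|S|\,G(S)$, where $G$ is nonnegative and violates submodularity only on a small region.

*The instance.* Let $n=2k$ and $|O|=k$. Associate with $S$ the point

$$
(x,z)=\big(|S\cap O|/k,\ |S\setminus O|/k\big)\in[0,1]^2,
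$$

and put $t=x+z$ and $\xi=x-z$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0.6]$ and to $1$ on $[0.8,\infty)$. Let $P(x,z)=\chi(x)\chi(1-z)$, and let $K\ge1$ bound its second partial derivatives in absolute value. The mixed derivative of $P$ vanishes outside the box $\mathcal B=[0.6,0.8]\times[0.2,0.4]$.

With $r=1/(1000K)$ and $\bar r=r-r^2/2$, define

$$
G_0=t-\frac{t^2}2-\frac{(\xi-r)_+^2}2,\qquad G=G_0+r-(r+\bar r)P,
$$

$$
f_O(S)=|S|\,G(x,z),\qquad f_0(S)=|S|\left(t-\frac{t^2}2+r\right).
$$

*Nonnegativity.* Let $\Lambda=x(1-x)+z(1-z)$, which equals $t-t^2/2-\xi^2/2$. Then $G_0\ge\Lambda\ge0$ and $G\ge\Lambda-r$.

Where $P=0$, we have $G\ge r$. Where $P>0$, we have $x>0.6$ and $z<0.4$, so $\xi>0.2$ and $\Lambda\ge0.6(1-\xi)$. There

$$
G_0=\Lambda+r\xi-r^2/2\ge\bar r.
$$

Thus $G\ge0$ everywhere. Also $G(1,0)=0$, so $f_O(O)=0$. In contrast, $f_0$ is positive on every nonempty set.

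*Membership in the class.* For disjoint $S,T$, inequality (1) follows from nonnegativity. For intersecting $S,T$, write $G(S)$ for the value of $G$ at the point of $S$, and put

$$
\Sigma=G(S\cup T)+G(S\cap T),\qquad\Delta=\Sigma-G(S)-G(T).
$$

Since $|S\cap T||S\cup T|=|S||T|-ab$, inequality (1) is equivalent to

$$
\Delta\le\frac{ab}{|S||T|}\,\Sigma. \tag{7}
$$

The same criterion shows that $f_0$ is PS, because $t-t^2/2+r$ is nonnegative and concave in $|S|$.

Let $(a_1,a_2)$ and $(b_1,b_2)$ be the points of $S\setminus T$ and $T\setminus S$. The points of $S\cap T$, $S$, $T$, and $S\cup T$ span a possibly degenerate parallelogram $\Pi$. The contribution of $G_0$ to $\Delta$ is

$$
-(a_1+a_2)(b_1+b_2)-\theta\,(a_1-a_2)(b_1-b_2)\ \le\ -(a_1b_1+a_2b_2)
$$

for some $\theta\in[0,1]$. The pure second derivatives of $-(r+\bar r)P$ contribute at most $2rK(a_1b_1+a_2b_2)$, which the contribution of $G_0$ absorbs. The mixed derivative contributes nothing if $\Pi$ misses $\mathcal B$, and at most $2rK\,ab/k^2$ otherwise. As $|S||T|\le4k^2$, inequality (7) holds unless $\Pi$ meets $\mathcal B$ and $\Sigma<8rK=0.008$.

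In that remaining case, $\Lambda<0.009$ at both $S\cap T$ and $S\cup T$. All their coordinates are then within $0.02$ of $0$ or $1$. Some point of $\mathcal B$ lies coordinatewise between them, so the first lies in $[0,0.02]^2$ and the second in $[0.98,1]^2$. In particular, $|\xi|\le0.02$ at both.

The linear function $\xi$ is at least $0.2$ on $\mathcal B$, hence at some vertex of $\Pi$, say $S$. Then $\xi\le-0.16$ at $T$, which forces $P=0$ and $0.16\le t\le1.84$ there. Consequently $G(T)>0.1>\Sigma$. So $\Delta<0$, and (7) holds in this case too.

*Hiding $O$.* We have $f_O(S)=f_0(S)$ whenever $\xi\le r$. For a fixed $S$ and a uniformly random $O$, Hoeffding's inequality for sampling without replacement gives $\Pr[\xi>r]\le e^{-r^2k/2}$.

An algorithm making $N$ queries therefore behaves identically on $f_0$ and $f_O$, except with probability at most $Ne^{-r^2k/2}$. The correct answers on these two functions differ. Success probability $2/3$ on both requires $N\ge\frac13e^{r^2k/2}=2^{\Omega(n)}$. ∎
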